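# THE LIMITS OF NESTING EM ALGORITHMS

Claude

*Autonomous unpublished manuscript*

*Abstract:* When one EM algorithm is nested in another with a fixed number of inner cycles, the rate of convergence is at best the largest fraction of missing information of the outer algorithm. This paper determines how much deeper nests can gain. We fix the outermost augmentation, allow arbitrary inner augmentations and any fixed pattern of inner loops, and assume exact E-steps and a regular mode. Rates are local and are measured per outermost E-step, without charge for the inner work. Let $\tau$ be the average odds of missing information. For a parameter of dimension at least three, the attainable rates are exactly the numbers in $[0,1)$ that exceed $(\tau-1)/(\tau+1)$. Thus rate zero is attainable if and only if $\tau<1$. When $\tau\ge 1$, in each fixed dimension of at least three, a depth of order $\log\log(1/\epsilon)$ is necessary and sufficient to come within $\epsilon$ of the limit. Necessity follows from an explicit, doubly exponential bound for products of orthogonal projections.

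*Key words and phrases:* Alternating projections, data augmentation, fraction of missing information, generalized EM algorithm, lower bounds, nested EM algorithm, rate of convergence.

## 1. Introduction

The EM algorithm (Dempster, Laird and Rubin (1977)) finds a posterior mode by alternating a conditional expectation with a maximization. It never decreases the posterior, but it converges linearly, at a rate equal to the largest fraction of missing information. Much work has therefore gone into augmentations that make this fraction smaller (e.g., Meng and van Dyk (1997), Liu, Rubin and Wu (1998)).

For problems with an expensive E-step, van Dyk (2000) proposed nesting two or more EM algorithms. The expensive expectation is computed once and then reused in $K$ cheap inner cycles. For two levels he proved that the rate improves with $K$ and tends to the rate of the outer algorithm (see also van Dyk and Meng (2010)). Nested iterations for linear systems are studied by Lanzkron, Rose and Szyld (1991), who prove a similar monotonicity under nonnegativity conditions, and by Frommer and Szyld (1992).

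Since the inner levels only approximate the outer M-step, one might expect the outer rate to be the limit at every depth. Inexact M-steps can help, however. Meng (1994) gave an ECM algorithm that is faster than EM, and lengthening the EM step by a factor of up to two preserves ascent locally (Lange (1995)). We ask what can be achieved using nothing but ordinary E-steps and M-steps, and how many levels it takes.

With three or more parameters, we show that nests reproduce, to first order, every step that strictly increases the quadratic approximation to the outer $Q$-function. This determines the attainable rates. When the average odds of missing information is at least one, the distance of the rate from one can be multiplied, in the limit, by a factor between $2$ and twice the dimension. No finite depth attains that limit, and the shortfall is doubly exponentially small in the depth. We prove both an upper and a lower bound of this form.

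The construction has a geometric motivation. An augmentation that is very informative in all directions but one moves the parameter along a line. Given two such lines, an enclosing level can search the plane they span while holding one linear function of the parameter nearly fixed. This produces a new line. One level does this for many pairs at once, so the number of lines can grow doubly exponentially. Searches along many neighboring lines then rotate the error almost without shortening it.

For the lower bound we write a nest as a product of orthogonal projections. Kirchheim, Kopecká and Müller (2011) proved that such a product cannot move a vector far without shortening it, with a constant depending only on the number of subspaces and the dimension. We need the size of that constant, and we obtain an explicit bound by a direct argument. Our construction shows that its doubly exponential form cannot be improved.

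Section 2 defines nests of any depth and presents the results. The construction occupies Section 3 and the lower bound Section 4. Section 5 gives examples, and Section 6 discusses the scope of the results.

## 2. Nested EM Algorithms of Any Depth

### 2.1. The algorithm

Let $\theta\in\mathbb R^d$ and $Y_0=Y_{\rm obs}$. Let $Y_1,\dots,Y_L$ be augmented data sets, each $Y_{l-1}$ being a function of $Y_l$. Writing $\ell$ for the log posterior, put $Q_0(\theta)=\ell(\theta|Y_0)$ and
$$Q_l(\theta|\phi_1,\dots,\phi_l)={\rm E}\big(\cdots{\rm E}\big(\ell(\theta|Y_l)\,|\,Y_{l-1},\phi_l\big)\cdots|\,Y_0,\phi_1\big).$$
A *call at level $l$* has two steps.

**E-step:** Set $\phi_l$ equal to the current value of $\theta$.

**Update:** If $l=L$, replace $\theta$ by the maximizer of $Q_L$ (the M-step). If $l<L$, make one or more calls at level $l+1$ in succession.

A *program* specifies the number of subcalls in every call. These numbers are finite, and they may differ between calls at the same level. A *nest of depth $L$* consists of the augmentations and a program. Each iteration is one call at level 1, always with the same program, so it contains one outermost E-step. Depth one is EM, and depth two is the algorithm of van Dyk (2000).

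By Jensen's inequality, $Q_{l-1}-Q_l$ is minimized at $\theta=\phi_l$. Induction from level $L$ outward shows that no iteration decreases the posterior.

### 2.2. The matrix rate of convergence

Let $\theta^*$ be an interior mode, taken as the origin. Let $H_l$ be minus the Hessian of $Q_l$ in $\theta$, with all arguments at $\theta^*$. Thus $H_0$ is the observed information and $J_l=H_l-H_{l-1}\ge0$. We assume throughout that $H_0>0$, that E-steps are exact, that differentiation and expectation can be interchanged, and that near $\theta^*$ the M-step is the smooth solution of its score equation.

The gradient of $Q_l-Q_{l-1}$ vanishes whenever $\theta=\phi_l$, so its linearization is $-J_l(\theta-\phi_l)$. To first order, therefore, the algorithm acts as if $-2Q_l$ were
$$q_l=\theta^\top H_0\theta+\sum_{j=1}^l(\theta-\phi_j)^\top J_j(\theta-\phi_j). \tag{2.1}$$
A call at level $l$ then replaces $\theta$ by $\theta-Bg$, where $g$ is half the gradient of $q_{l-1}$, or equally of $q_l$, at the start of the call. At level $L$ we have $B=H_L^{-1}$. A call at level $l<L$ whose subcalls have matrices $B_1,\dots,B_K$ has the matrix $B$ given by
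$$I-BH_l=(I-B_KH_l)\cdots(I-B_1H_l), \tag{2.2}$$
because each factor acts on the difference between $\theta$ and the minimizer of $q_l$.

We hold $Y_0$ and $Y_1$ fixed and let the inner augmentations vary. Every chain $H_1\le H_2\le\cdots\le H_L$ can occur: form $Y_l$ by appending to $Y_{l-1}$ an independent $N(J_l^{1/2}\theta,I)$ variable. Repeating the last matrix of a chain changes nothing, so depth $L$ includes all smaller depths.

Choose coordinates in which $H_1=I$, and use the Euclidean and spectral norms. If $B$ is the matrix of the call at level 1, we call $R=I-B$ the *residual matrix* of the nest. It maps the error in maximizing $Q_1$ before the call to the error after it. The matrix rate, acting on column vectors, is
$$DM=I-(I-R)H_0, \tag{2.3}$$
and the *global rate* is its spectral radius $\rho(DM)$.

The eigenvalues $f_1\ge\cdots\ge f_d$ of $I-H_0$ are the fractions of missing information for $Y_1$. An exact outer M-step has $R=0$ and global rate $f_1$. The average odds of missing information is
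$$\tau=\frac1d\sum_{j=1}^d\frac{f_j}{1-f_j}=\frac1d\,{\rm tr}(H_0^{-1})-1 .$$

### 2.3. The attainable rates

Depth alone does not improve on $f_1$.

**Proposition 1.** *If all calls at the same level make the same number of subcalls, and in particular if $L\le2$, the global rate is at least $f_1$.*

**Proof.** Suppose that the common matrix $B'$ at level $l+1$ is symmetric, with $0<B'\le H_{l+1}^{-1}\le H_l^{-1}$. By (2.2), $I-H_l^{1/2}BH_l^{1/2}=(I-H_l^{1/2}B'H_l^{1/2})^K$, so $B$ is symmetric and $0<B\le H_l^{-1}$. By induction $B\le I$ at level 1. Hence $DM$ is similar to $I-H_0^{1/2}BH_0^{1/2}\ge I-H_0$. $\square$

Unequal loops behave very differently. The next two theorems are proved in Sections 3 and 4. In them $c$, $C$ and $L_0$ are positive absolute constants.

**Theorem 1.** *Suppose $d\ge3$.*

(a) *For $L\ge L_0$, every $d\times d$ matrix of norm at most one is within $\exp(-e^{cL})$ of the residual matrix of a nest of depth $L$.*

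(b) *Every $d\times d$ matrix of norm less than one is exactly the residual matrix of some nest.*

**Theorem 2.** *For any $d\ge1$, the residual matrix of a nest of depth $L$ satisfies $\|R\|<1$ and*
$$|x-Rx|^2\le\exp(e^{CdL})\,\big(|x|^2-|Rx|^2\big)\quad\text{for all }x. \tag{2.4}$$

Thus for $d\ge3$ the residual matrices form precisely the open unit ball. We now deduce the main result. Let $r_L$ be the infimum of the global rate over nests of depth $L$, and put $r_*=(\tau-1)/(\tau+1)$.

**Theorem 3.**

(a) *For all $d$ and $L$, $\;r_L\ge r_*+\exp(-e^{CdL})/(\tau+1)$.*

(b) *If $d\ge3$, the global rates of nests are exactly the numbers in $[0,1)$ that exceed $r_*$. In particular, some nest has global rate zero if and only if $\tau<1$.*

(c) *If $d\ge3$ and $\tau\ge1$, then for all $L$ beyond a bound depending only on $d$,*
$$\frac{\exp(-e^{CdL})}{\tau+1}\;\le\; r_L-r_*\;\le\;\exp(-e^{cL/2}).$$

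**Proof.** For any invertible $B=I-R$,
$$I-R^\top R=B^\top(B^{-1}+B^{-\top}-I)B. \tag{2.5}$$
For a nest, $\|R\|<1$, so $B$ is invertible. Moreover, if $g=H_0x\neq0$, applying $DM$ to $x$ reduces $x^\top H_0x$ by
$$g^\top(B+B^\top-B^\top H_0B)g\ge|g|^2-|Rg|^2>0.$$
Hence $r=\rho(DM)<1$.

Put $A=\exp(e^{CdL})$. By (2.4) and (2.5), $B^{-1}+B^{-\top}\ge(1+1/A)I$. If $z_1,\dots,z_d$ are the eigenvalues of $DM$, then
$$\frac d{1-r}\ge\sum_j\frac1{1-z_j}={\rm tr}(H_0^{-1}B^{-1})\ge\frac{1+1/A}2\,d(1+\tau).$$
Therefore $r\ge r_*+2/\{(1+A)(1+\tau)\}$. This proves (a) and shows that the conditions in (b) are necessary.

For the converse we equalize eigenvalues by adding a skew-symmetric matrix, a device used to accelerate Gaussian diffusions (Hwang, Hwang-Ma and Sheu (1993), Lelièvre, Nier and Pavliotis (2013)). Every real symmetric matrix has constant diagonal in some orthonormal basis. In such a basis for $H_0^{-1}$, let $T$ be the upper triangular matrix with symmetric part $H_0^{-1}$. All its eigenvalues equal $1+\tau$. For $\kappa\ge1/2$, set
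$$B=(\kappa H_0^{1/2}TH_0^{1/2})^{-1}.$$
The only eigenvalue of $I-BH_0$ is $1-1/\{\kappa(1+\tau)\}$, and (2.5) gives $I-R^\top R=(2\kappa-1)B^\top B$. As $\kappa$ ranges over $(1/2,\infty)$, the eigenvalue ranges over $(r_*,1)$ and $\|R\|<1$. Theorem 1(b) now gives (b).

For (c), take $\kappa=1/2$. Then $\|R\|=1$, and (2.3) has characteristic polynomial $(z-r_*)^d$ and norm at most 3. Changing $R$ by $\epsilon\le1$ changes the coefficients of this polynomial by $O(\epsilon)$, and hence its roots by $O(\epsilon^{1/d})$, with constants depending only on $d$. Apply Theorem 1(a) with $\epsilon=\exp(-e^{cL})$. $\square$

## 3. Construction of Fast Nests

### 3.1. Combining nests

In this section a *chain* is any sequence $\mathbf H=(H_1\le\cdots\le H_L)$ of positive definite matrices, with $H_1$ not necessarily $I$. Let $\mathcal B(\mathbf H)$ be the set of level-1 matrices of all its programs. We use three consequences of (2.2).

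(i) For invertible $G$, replacing every $H_l$ by $G^{-\top}H_lG^{-1}$ replaces $B$ by $GBG^\top$. In particular, $\mathcal B(\kappa\mathbf H)=\mathcal B(\mathbf H)/\kappa$.

(ii) If $\mathbf H'$ is a consecutive segment of $\mathbf H$, then $\mathcal B(\mathbf H')$ lies in the closure of $\mathcal B(\mathbf H)$. Indeed, a call with one subcall has the matrix of that subcall, which disposes of the levels outside $\mathbf H'$ on the outer side. An M-step at level $l<L$ is imitated by $K$ subcalls with matrix $H_L^{-1}$, since $(I-H_L^{-1}H_l)^K\to0$. The convergence is uniform on compact sets of chains.

(iii) For $L\ge2$, concatenating the subcalls of two programs multiplies their matrices $I-BH_1$.

Call a finite set $\mathcal S$ of matrices *available at depth $L$* if, for every $\eta>0$, there is one chain $\mathbf H$ of length $L$ such that each member of $\mathcal S$ is within $\eta$ of a positive multiple of a member of $\mathcal B(\mathbf H)$. Call $R$ *reachable at depth $L$* if it is a limit of residual matrices of nests of depth $L$ (with $H_1=I$). Both properties are preserved under limits, with no increase in depth.

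**Lemma 1.**

(a) *A single positive semidefinite matrix is available at depth one. If $\mathcal S$ is available at depth $L$, so is $G\mathcal SG^\top$ for any square $G$. If also $\mathcal S'$ is available at depth $L'$, then $\mathcal S\cup\mathcal S'$ is available at depth $L+L'$.*

(b) *Let $\mathcal S$ be available at depth $L$ and let $H>0$. Let $\mathcal Z$ be the closed semigroup generated by $\exp(-tBH)$ for $t>0$ and $B\in\mathcal S$. Then $\mathcal S$, together with any finite number of the matrices $(I-Z)H^{-1}$ with $Z\in\mathcal Z$, is available at depth $L+1$. When $H=I$, each $Z\in\mathcal Z$ is reachable at depth $L+1$, and $RZ$ is reachable at depth $L+L'$ whenever $R$ is reachable at depth $L'$.*

(c) *If $R$ is reachable at depth $L$ and $\|G\|\le1$, then $I-G(I-R)G^\top$ is reachable at depth $L+1$.*

**Proof.** A chain of length one supplies any positive definite matrix. The first two claims of (a) follow from this and (i) by taking limits. For the union, join two chains as $(\mathbf H,\kappa\mathbf H')$, with $\kappa$ large enough to make this a chain, and use (i) and (ii).

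For (b), choose $\mathbf H'$ so that each $B\in\mathcal S$ is close to some $aB'$ with $a>0$ and $B'\in\mathcal B(\mathbf H')$. In the chain $(H,\kappa\mathbf H')$, a run of $\lceil ta\kappa\rceil$ subcalls with matrix $B'/\kappa$ contributes to (2.2) the factor
$$(I-B'H/\kappa)^{\lceil ta\kappa\rceil}\longrightarrow\exp(-taB'H)\qquad(\kappa\to\infty).$$
Products and limits give all of $\mathcal Z$, while (ii) retains $\mathcal S$. To obtain $RZ$, append $\kappa\mathbf H'$ to a chain that approximates $R$, and use (ii) and (iii).

For (c), we may assume that $G$ is invertible. Transform the chain as in (i). It then begins with $G^{-\top}G^{-1}\ge I$, so we can put $I$ in front and make a single subcall. $\square$

By the Lie product formula, $\mathcal Z$ also contains $\exp(-tBH)$ when $B$ is a sum of members of $\mathcal S$.

### 3.2. Multiplying the search directions

Define $n_{-1}=n_0=2$ and $n_k=n_{k-1}n_{k-2}$. The exponents of 2 are Fibonacci numbers, so $\log_2n_k\ge(3/2)^k$.

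**Lemma 2.** *Let $d\ge3$, and let $u_1,\dots,u_{n_k}$ be equally spaced points on a segment in $\mathbb R^d$. Then $\{u_ju_j^\top\}$ is available at depth $k+4$.*

**Proof.** A *row* at height $y$ is a set of vectors $(1,s,y,0,\dots,0)^\top$ in which $s$ runs through a finite arithmetic progression. Call a set of vectors available if their outer products are. By Lemma 1(a), two rows of two points, at different heights, are available at depth four.

Suppose two rows are jointly available, with $n$ and $n'$ points, spacings $\alpha,\alpha'>0$, and heights $y\ne y'$. Choose $\lambda\in(0,1)$ with $\lambda\alpha'=n(1-\lambda)\alpha$. As $p$ and $p'$ run through the two rows, the vectors
$$v=(1-\lambda)p+\lambda p'$$
form a row of $nn'$ points, at a height $y''$ strictly between $y$ and $y'$. We show that one more level makes this row available along with the other two.

Put $h=(-y'',0,1,0,\dots,0)^\top$, so that $h^\top v=0$ and $h^\top p\ne0$ for every pair. Apply Lemma 1(b) with $H=I+\kappa hh^\top$. For a given pair let $U=(p,p')$, so that $UU^\top=pp^\top+p'p'^\top$. The matrix $UU^\top H$ is self-adjoint and nonnegative in the inner product defined by $H$, and its range is that of $U$. Consequently
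$$\{I-\exp(-tUU^\top H)\}H^{-1}\longrightarrow U(U^\top HU)^{-1}U^\top\qquad(t\to\infty).$$
If $w$ is a unit vector in the range of $U$ orthogonal to $v$, then $h^\top w\ne0$ and this limit equals
$$\frac{vv^\top}{|v|^2}+\frac{ww^\top}{1+\kappa(h^\top w)^2}.$$
The same $H$ serves all pairs. Letting $\kappa\to\infty$ makes the whole new row available.

Repeating the step with the two newest rows gives a row of $n_k$ points at depth $k+4$. Its endpoints are linearly independent, so a linear map carries it onto $u_1,\dots,u_{n_k}$. Lemma 1(a) finishes the proof. $\square$

### 3.3. Rotations and reflections

Projections onto slowly turning subspaces carry a vector along with little loss. This familiar fact also underlies the construction of Kopecká and Müller (2014). We use it in the following form.

Let $a$ and $b$ be distinct unit vectors at an angle of at most $\pi/2$, and let $U_{ab}$ be the rotation of their plane that takes $a$ to $b$. Let $u_1=a,\dots,u_n=b$ be equally spaced, with $n=n_k$, and put
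$$\Pi_j=I-u_ju_j^\top/|u_j|^2=\lim_{t\to\infty}\exp(-tu_ju_j^\top).$$
The angles $\alpha_j$ between neighbors are at most $2/(n-1)$. The product $\Pi_n\cdots\Pi_1$ annihilates $a$ and fixes the orthogonal complement of the plane. It maps a vector $a'$ in the plane orthogonal to $a$ to $(\prod_j\cos\alpha_j)U_{ab}a'$. Hence
$$\Pi_n\cdots\Pi_1=U_{ab}(I-aa^\top)+O(1/n). \tag{3.1}$$
All implied constants in this subsection are absolute.

**Proof of Theorem 1(a).** First apply (3.1) along $e_1\to e_2\to-e_1$, where the $e_j$ are the coordinate vectors. By Lemmas 1 and 2, a matrix within $O(1/n)$ of ${\rm diag}(0,-1,1,\dots,1)$ is reachable at depth $2k+9$. Lemma 1(c) with $G=e_2e_2^\top$ then gives the reflection $S=I-2e_2e_2^\top$, to within $O(1/n)$, at depth $2k+10$.

Next work in $\mathbb R^3$, and apply (3.1) around the triangle
$$e_3\to e_1\to(\cos\varphi,\sin\varphi,0)^\top\to e_3,\qquad\varphi=n^{-1/2}.$$
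Up to $O(1/n)$, the product $Z$ annihilates $e_3$ and rotates the plane of $e_1,e_2$ through $\varphi$. With $G={\rm diag}(1,1,0)$ and $W=e_1e_2^\top-e_2e_1^\top$, the matrix
$$\varphi^{-1}G(I-Z)G^\top=W+O(n^{-1/2})$$
is therefore available at depth $3k+13$.

Run the same chain and program on each of $\lfloor d/3\rfloor$ diagonal blocks. On any remaining coordinates use one very large multiple of the identity at all levels. This makes a matrix within $O(n^{-1/2})$ of $\widetilde W=W\oplus\cdots\oplus W\oplus0$ available in $\mathbb R^d$, at the same depth.

Every rotation of $\mathbb R^d$ is $e^{-X}$ for a skew-symmetric $X$ with $\|X\|\le\pi$. The canonical form of $X$ has at most $\lfloor d/2\rfloor\le2\lfloor d/3\rfloor$ nonzero blocks. Thus
$$X=G_1\widetilde WG_1^\top+G_2\widetilde WG_2^\top,\qquad\|G_i\|^2\le\pi,$$
and two matrices whose sum is $X+O(n^{-1/2})$ are jointly available at depth $6k+26$.

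By the polar decomposition, a matrix of norm at most one is within $1/n$ of $e^{-X}e^{-Y}$ or of $Se^{-X}e^{-Y}$, for such an $X$ and some positive semidefinite $Y$. One more level makes $Y$ available. By Lemma 1(b), the matrix is within $O(n_k^{-1/2})$ of the residual matrix of a nest of depth $8k+37$. Since $\log_2n_k\ge(3/2)^k$, the assertion follows. $\square$

**Proof of Theorem 1(b).** Let $\|R\|<1$, and suppose first that $R$ is invertible. Choose a diagonal $\Lambda$ with distinct entries in $(0,1)$ such that $\|R\Lambda^{-2}\|\le1$. On pairs of symmetric matrices, multiplication has derivative $(X_1,X_2)\mapsto X_1\Lambda+\Lambda X_2$ at $(\Lambda,\Lambda)$. This map is onto, because $\Lambda_{ii}^2\ne\Lambda_{jj}^2$ for $i\neq j$. Hence, on a closed ball $\mathcal D$ of some radius $\delta$ about $\Lambda^2$, we can write
$$Z=e^{-Y_1(Z)}e^{-Y_2(Z)},$$
with $Y_1$ and $Y_2$ continuous and positive definite.

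By part (a), some nest has an invertible residual matrix $R_1$ with $\|R_1^{-1}R-\Lambda^2\|<\delta/2$. Append to its chain the matrices $m_1Y_1(Z)^{-1}$ and $m_2Y_2(Z)^{-1}$. Choose the integer $m_1$, and then $m_2$, so large that this is a chain for all $Z\in\mathcal D$ and
$$\|(I-Y_1/m_1)^{m_1}(I-Y_2/m_2)^{m_2}-Z\|<\delta/4\quad\text{on }\mathcal D.$$
By (ii) and (iii), there is a single program whose residual matrix $\Psi(Z)$ is continuous in $Z$ and satisfies $\|R_1^{-1}\Psi(Z)-Z\|<\delta/2$ on $\mathcal D$. The map
$$Z\mapsto Z-R_1^{-1}\Psi(Z)+R_1^{-1}R$$
sends $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point, and there $\Psi(Z)=R$.

If $R$ is singular, choose $a<1$ near one so that $R'=I-(I-R)/a$ is invertible with norm less than one. Realize $R'$ on a chain $\mathbf H$. A single subcall on the chain $(I,\mathbf H/a)$ then realizes $R$. $\square$

## 4. The Limits of Finite Depth

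### 4.1. Nests as products of projections

Theorem 2 rests on the following quantitative form of the inequality of Kirchheim, Kopecká and Müller (2011). We prove it in Section 4.2.

**Theorem 4.** *Let $z_0,\dots,z_m\in\mathbb R^n$, where each $z_i$, $i\ge1$, is the orthogonal projection of $z_{i-1}$ onto one of $N$ given hyperplanes through the origin. Then, for an absolute constant $C_0$,*
$$|z_0-z_m|^2\le(C_0nN)^{4^{n+1}}\big(|z_0|^2-|z_m|^2\big).$$

**Proof of Theorem 2.** Following Neal and Hinton (1998), we regard E-steps and M-steps as partial optimizations of one function. During a call at level 1, $\phi_1$ is fixed. Let $\hat\theta$ minimize $q_1$, and set
$$z=\big(\theta-\hat\theta,\;J_2^{1/2}(\theta-\phi_2),\dots,J_L^{1/2}(\theta-\phi_L)\big)\in\mathbb R^{dL}.$$
By (2.1), $q_L$ equals $|z|^2$ plus a constant. An E-step at level $l\ge2$ sets the $l$th block of $z$ to zero. The M-step minimizes $|z|$ over shifts of the form $(v,J_2^{1/2}v,\dots,J_L^{1/2}v)$. Each of these $L$ operations is an orthogonal projection onto a subspace of codimension $d$, and hence a product of projections onto $d$ hyperplanes.

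After the opening E-steps, $z=(x,0,\dots,0)$ for some $x$. If we append E-steps at levels $2,\dots,L$ to the end of the call, the final value is $(Rx,0,\dots,0)$. Theorem 4 with $n=N=dL$ gives (2.4). The first M-step strictly shortens $z$ unless $x=0$, so $\|R\|<1$. $\square$

The double exponential in Theorem 4 is necessary. Take $d=3$ and approximate $-I$ by Theorem 1(a). The representation just given shows that, for $n=N=3L$ and $L\ge L_0$, the best constant is at least $\frac12\exp(e^{cL})$.

### 4.2. Bounding the displacement

We repeatedly replace the hyperplanes by subspaces of one lower dimension, allowing an error of small quadratic variation at each stage.

Fix $\eta>0$, and subdivide the polygon $z_0,\dots,z_m$ into a sequence $x_0,\dots,x_T$ with steps of length at most $\eta/3$. For a sequence $\xi$ and a set $\mathcal T$ of times, define the seminorm
$$[\xi]_{\mathcal T}=\max\Big(\sum_i|\xi_{t_i}-\xi_{t_{i-1}}|^2\Big)^{1/2},$$
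where the maximum is over increasing sequences in $\mathcal T$. We omit $\mathcal T$ when it contains all times.

For a subspace $F$, let $P_F$ be its orthogonal projection and put $\delta_F(t)=\eta+{\rm dist}(x_t,F)$. Given a finite family $\mathcal F$ of subspaces, the *price* of a vector $w$ at time $t$ is
$$p_{\mathcal F}(w,t)=\inf\Big\{\sum_{F\in\mathcal F}\delta_F(t)|w_F|\;:\;w=\sum_{F\in\mathcal F}w_F,\ w_F\perp F\Big\},$$
with $\inf\emptyset=\infty$. It is subadditive in $w$. The *cost* of a decomposition $x_t=y_t+\xi_t$ is
$$\sum_{t=1}^Tp_{\mathcal F}(y_t-y_{t-1},t)+[\xi]^2,$$
and $V(\mathcal F)$ is the infimum of the cost. Taking $y=0$ shows that $V(\mathcal F)\le V(\emptyset)=[x]^2$.

Suppose that all members of $\mathcal F$ have dimension $k$. We define a family $\mathcal F^-$ of subspaces of dimension $k-1$. For each unordered pair $F\ne F'$, fix an orthonormal eigenbasis of $\Delta=P_F-P_{F'}$. Let $u$ be a member of this basis with eigenvalue $\lambda\ne0$. Interchanging $F$ and $F'$ if necessary, assume $\lambda>0$, and include $E=F\cap u^\perp$ in $\mathcal F^-$. Then $|\mathcal F^-|\le n|\mathcal F|^2$.

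From $P_{F'}u=P_Fu-\lambda u$ and $|P_Fu|^2-|P_{F'}u|^2=\lambda$, we get $|P_Fu|^2=(1+\lambda)/2$. Thus $E$ has dimension $k-1$, and
$${\rm dist}(x,E)\le{\rm dist}(x,F)+\sqrt2\,|u^\top P_Fx|\le(1+\sqrt2)\,{\rm dist}(x,F)+\sqrt2\,|u^\top x|.$$
Write $\bar\delta=\max\{\delta_F(t),\delta_{F'}(t)\}$. Since $|\lambda u^\top x|\le|\Delta x|$, it follows that
$$|\lambda|\,\delta_E(t)\le3\big(|\Delta x_t|+\|\Delta\|\bar\delta\big). \tag{4.1}$$
Expand $\Delta v$ in the eigenbasis and use $|\Delta x_t|\le2\bar\delta$ and $\|\Delta\|\le1$. For every $v$ this gives
$$p_{\mathcal F^-}(\Delta v,t)\le3\sqrt n\,\big(|\Delta x_t|+\|\Delta\|\bar\delta\big)|v|\le9\sqrt n\,\bar\delta\,|v|. \tag{4.2}$$

**Lemma 3.** *If $\mathcal F$ consists of $N\ge1$ subspaces of equal dimension, then*
$$V(\mathcal F^-)\le C_0\sqrt n\,N^2\,[x]\,V(\mathcal F)^{1/2},$$
*where $C_0\ge1$ is absolute.*

**Proof.** Take any decomposition $x=y+\xi$ with cost $V\le[x]^2$ for $\mathcal F$. We construct one for $\mathcal F^-$. The symbol $\lesssim$ hides absolute constants.

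*Step 1: Motion far from the subspaces is costly.* Let $\delta(t)=\min_F\delta_F(t)$, and let $V(s,t)$ be the cost of the decomposition restricted to $[s,t]$. These costs sum to at most $V$ over intervals with disjoint interiors. We claim that
$$\min\big\{|x_t-x_s|,\ \max(\delta(s),\delta(t))\big\}\le5V(s,t)^{1/2}. \tag{4.3}$$
Denote the left side by $r$, and assume $r>0$. Start at whichever endpoint has the larger $\delta$, and follow the sequence toward the other until it has first moved a distance of at least $r/2$. On this stretch $\delta\ge r/6$, since the steps have length at most $\eta/3$. As $p_{\mathcal F}(w,i)\ge\delta(i)|w|$, we obtain
$$r/2\le6V(s,t)/r+V(s,t)^{1/2},$$
which implies (4.3).

*Step 2: A reference subspace.* Let $F(0)$ be a member of $\mathcal F$ nearest to $x_0$. Keep $F(t)=F(t-1)$ unless $\delta_{F(t-1)}(t)\ge2\delta(t)$. In that case call $t$ a *switch*, and let $F(t)$ be a member nearest to $x_t$. Say that $F(t-1)$ and $F(t)$ are *active* at time $t$; only $F(0)$ is active at time 0. The bound on the steps gives
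$$\delta_F(t)\le2\delta(t)+\eta\le3\delta(t)\quad\text{if $F$ is active at }t. \tag{4.4}$$

From time 0 or a switch to the next switch $t$, the difference $\delta_F-\delta$ for the reference $F$ rises from zero to at least $\delta(t)$. So $x$ moves by at least $\delta(t)/2$, and (4.3) yields
$$\sum_{\text{switches }t}\delta(t)^2\lesssim V. \tag{4.5}$$

Let $\mathcal T_F$ be the set of times at which $F$ is active, and put
$$g_F(t)=x_t-P_Fy_t=(I-P_F)x_t+P_F\xi_t.$$
For $s,t\in\mathcal T_F$, (4.4) shows that $|(I-P_F)(x_t-x_s)|$ is at most six times the left side of (4.3). Hence
$$[g_F]_{\mathcal T_F}\lesssim V^{1/2}. \tag{4.6}$$

*Step 3: The new decomposition.* Keep a list of distinct subspaces, ending with the current reference. At time 0 it contains only $F(0)$. At a switch to a subspace not on the list, append that subspace. At a switch to one already on the list, delete everything after it; we say that this switch *closes a loop*.

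Suppose the list at time $t$ is $G_1,\dots,G_j$, entered at times $0=a_1<\cdots<a_j$. With $a_{j+1}=t$, define
$$\xi^-_t=\sum_{i=1}^j\{g_{G_i}(a_{i+1})-g_{G_i}(a_i)\},\qquad y_t^-=x_t-\xi_t^-.$$

For each $F$ that is ever active, let $\beta_F(t)$ be its last active time up to $t$, or its first active time if there has been none. Let $\alpha_F(t)$ be its entry time if it is on the list, and $\beta_F(t)$ otherwise. Both functions are nondecreasing with values in $\mathcal T_F$, and
$$\xi_t^-=\sum_F\{g_F(\beta_F(t))-g_F(\alpha_F(t))\}.$$
By (4.6), $[\xi^-]^2\lesssim N^2V$.

The definition also gives
$$y^-_t-y^-_{t-1}=P_{F(t-1)}(y_t-y_{t-1})+w_t, \tag{4.7}$$
where $w_t=0$ unless $t$ closes a loop. If it does, let $F_1,\dots,F_q$ be the final part of the previous list, with $F_1=F(t)$, and put $F_{q+1}=F_1$. Let $s_i$ be the entry time of $F_{i+1}$ for $i<q$, and let $s_q=t$. Then $s_i$ is a switch from $F_i$ to $F_{i+1}$, and
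$$w_t=\sum_{i=1}^q\Delta_iy_{s_i},\qquad\Delta_i=P_{F_{i+1}}-P_{F_i},\qquad\sum_{i=1}^q\Delta_i=0.$$

For $w\perp F'$ we have $P_Fw=(P_F-P_{F'})w$. So (4.2) and (4.4) show that the first terms on the right of (4.7) have total price $\lesssim\sqrt n\,V$ for $\mathcal F^-$.

*Step 4: The price of the loops.* For a loop closed at $t$, put
$$\gamma=\max_i\delta(s_i),\quad\sigma=\max_i\|\Delta_i\|,\quad D=\gamma+\max_i|x_{s_i}-x_t|,\quad D'=\max_i|\xi_{s_i}-\xi_t|.$$
By (4.4), $\delta_{F_i}(t)\le3D$ and $|\Delta_ix_t|\le6\gamma+\sigma D$. Thus (4.2) gives
$$p_{\mathcal F^-}(\Delta_iv,t)\lesssim\sqrt n\,(\gamma+\sigma D)|v|. \tag{4.8}$$
Write $w_t=w'-w''$, where
$$w'=\sum_i\Delta_i(x_{s_i}-x_t),\qquad w''=\sum_i\Delta_i(\xi_{s_i}-\xi_t).$$
By (4.8), the price of $w''$ is $\lesssim\sqrt n\,NDD'$. If $\sigma D\le\gamma$, the price of $w'$ is $\lesssim\sqrt n\,ND\gamma$ for the same reason.

Suppose instead that $\sigma D>\gamma$. Applying (4.1) to an eigenvalue of modulus $\sigma$ gives a subspace $E\in\mathcal F^-$, contained in some $F_j$, with $\delta_E(t)\lesssim D$. A vector $v$ orthogonal to any one of the $F_i$ can be written
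$$v=(I-P_{F_j})v+(P_{F_j}-P_{F_i})v.$$
The first term is orthogonal to $E$, and (4.2) applies to the second. So $v$ has price $\lesssim\sqrt n\,D|v|$. Now
$$w'=\sum_i\Delta_ix_{s_i}=\sum_i\{(I-P_{F_i})x_{s_i}-(I-P_{F_{i+1}})x_{s_i}\}$$
is a sum of at most $2N$ such vectors, each of length at most $3\gamma$. In both cases, therefore,
$$p_{\mathcal F^-}(w_t,t)\lesssim\sqrt n\,ND(\gamma+D').$$

Each switch belongs to at most one loop, so (4.5) gives $\sum\gamma^2\lesssim V$, summing over loops. For loops with the same $F_1$, the intervals $[s_1,t]$ have disjoint interiors, since each runs from a departure from $F_1$ to the next return. Hence $\sum D'^2\le NV$ and $\sum D^2\lesssim N[x]^2$. By the Cauchy–Schwarz inequality, the total price of the $w_t$ is $\lesssim\sqrt n\,N^2[x]V^{1/2}$.

Because $V\le[x]V^{1/2}$, the contributions from Step 3 obey the same bound. Taking the infimum over decompositions proves the lemma. $\square$

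**Proof of Theorem 4.** We may assume $[x]>0$. Let $\mathcal F_0$ be the given hyperplanes and put $\mathcal F_{j+1}=\mathcal F_j^-$. The family $\mathcal F_{n-1}$ contains at most the zero subspace, so $\mathcal F_n$ is empty.

Put $A=C_0nN$ and $v_j=V(\mathcal F_j)/[x]^2$. By induction, $C_0n|\mathcal F_j|\le A^{2^j}$. Lemma 3 then gives $v_{j+1}\le A^{2^{j+1}}v_j^{1/2}$, which holds trivially if $\mathcal F_j$ is empty. Raising this to the power $2^{j+1}$ and iterating, we obtain
$$1=v_n^{2^n}\le A^{4+4^2+\cdots+4^n}v_0.$$
Hence $|z_0-z_m|^2\le[x]^2\le A^{4^{n+1}}V(\mathcal F_0)$.

Finally take $y=x$. The segment from $z_{i-1}$ to $z_i$ is normal to its hyperplane and stays within $|z_i-z_{i-1}|$ of it. Therefore
$$V(\mathcal F_0)\le\sum_i|z_i-z_{i-1}|^2+\eta\sum_i|z_i-z_{i-1}|.$$
The first sum equals $|z_0|^2-|z_m|^2$ by Pythagoras' theorem. Let $\eta\to0$. $\square$

## 5. Examples

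### 5.1. Three levels

Proposition 1 shows that two levels cannot beat the exact outer M-step. Three can, even for $d=2$. Let $H_0={\rm diag}(1/2,1)$, so that $f_1=1/2$. Put $a=(1,\sqrt3)^\top/2$ and $b=(-1,\sqrt3)^\top/2$.

Lemma 1(c), applied to the zero matrix with $G=I-aa^\top$, shows that $aa^\top$ is reachable at depth two. Lemma 1(b) with $\mathcal S=\{I-bb^\top\}$ then shows that $R=aa^\top bb^\top$ is reachable at depth three. For this $R$, (2.3) is
$$DM=\frac1{16}\begin{pmatrix}7&2\sqrt3\\-\sqrt3&6\end{pmatrix}.$$
Its eigenvalues are complex conjugates with product $3/16$. Thus $r_3\le\sqrt3/4\approx0.43$, whereas $r_1=r_2=0.5$.

### 5.2. One poorly observed direction

Let $d=10$, $f_1=0.99$ and $f_2=\cdots=f_{10}=0.5$. Two-level nesting has rate at least $0.99$, and doubling the exact outer step gives $0.98$. Here $\tau=10.8$, so deeper nests attain every rate between $49/59\approx0.83$ and one. Asymptotically this divides the number of outermost E-steps by up to about 18. No nest attains $49/59$ itself.

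If instead $f_1=0.8$ and the other nine fractions equal $0.2$, then $\tau=0.625$. Some nest, with finitely many levels and finite loops, has $DM^{10}=0$. Observed at every tenth iteration, it converges superlinearly from all starting values near the mode.

## 6. Discussion

For two levels, or for loops of equal length, nesting is limited by the largest fraction of missing information. For general nests with at least three parameters, it is limited by the average odds of missing information. The same limit applies to any stationary generalized EM algorithm that is differentiable at the mode, since ascent in $Q_1$ forces $\|R\|\le1$ and the trace argument in Theorem 3 then gives a rate of at least $r_*$. Extrapolation methods that need not increase $Q_1$ (e.g., Varadhan and Roland (2008)) fall outside these bounds.

The lower bounds hold for all inner augmentations, including those suggested by a hierarchical model. The constructions are not proposals for practice. They use artificial inner augmentations, require knowledge of $H_0$ and $H_1$, and have very long inner loops whose cost we have not counted.

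Two questions remain open. Our construction needs a third coordinate, so we have not determined $\lim_Lr_L$ for $d=2$. (For $d=1$ every factor in (2.2) lies in $[0,1)$, and $r_L=f_1$.) Also, the bounds in Theorem 3(c) determine the order of the required depth for fixed $d$, but they do not show how much less depth suffices as $d$ grows.
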